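# Exactly Unbiased and Minimax IV Estimation with Arbitrary Errors Under a Known Normal Design and First-Stage Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear instrumental variables model with one endogenous regressor, a first stage of known sign, and an instrument drawn independently of the errors from a known distribution. When the instrument is i.i.d. normal, a closed-form combination of OLS and 2SLS is exactly unbiased in every sample of size at least two, conditional on the errors, whatever those errors are. It is the estimator of Andrews and Armstrong (2017), whose finite-sample theory requires normal errors with known variance, evaluated at a particular variance estimate. Its mean absolute error never exceeds that of least squares in the same model with the first-stage error removed. It is also exactly minimax among all estimators, biased or not, under normalized absolute error loss. We extend unbiasedness to heterogeneous linear first stages, dynamic models, and instruments with smooth positive densities. For i.i.d. instruments with a known distribution, an estimator that is unbiased for all square-integrable errors exists if and only if the instrument has unbounded support.

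## 1 Introduction

A researcher who randomizes an instrument knows its distribution, and usually knows in which direction it moves the endogenous regressor. She rarely knows anything about the distribution of the errors. This paper shows that, when the instrument is normal and the model is linear, what she does know is enough to estimate the structural coefficient with no bias at all, and with the smallest possible worst-case normalized absolute error.

The just-identified two-stage least squares (2SLS) estimator generally has no mean. Hirano and Porter (2015) show that in the normal model with an unrestricted first stage no estimator is unbiased. Andrews and Armstrong (2017, henceforth AA) discovered that a sign restriction on the first stage overturns this conclusion. Their estimator, however, is unbiased under two assumptions on unobservables: the reduced-form errors are normal, and their variance is known. For the feasible estimator, AA prove convergence in distribution to a random variable with the correct mean. As they point out, this does not imply that the bias tends to zero.

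We dispense with both assumptions by using the randomness in the instrument. Let $Y$, $X$ and $Z$ be the vectors of $n\ge2$ outcomes, regressors and instruments, with $Y=X\beta+\varepsilon$ and $X=Z\pi+V$. Suppose that $Z\sim N(0,I_n)$ and $\pi>0$. Our estimator is

$$
\hat\beta_D=\hat\beta_{OLS}+s\,\frac{1-\Phi(s)}{\phi(s)}\left(\hat\beta_{2SLS}-\hat\beta_{OLS}\right),\qquad s=\frac{Z'X}{\|X\|}, \tag{1}
$$

where $\Phi$ and $\phi$ are the standard normal cdf and density. We show that, for every pair of error vectors $(\varepsilon,V)$,

$$
E\hat\beta_D=\beta\qquad\text{and}\qquad E|\hat\beta_D-\beta|\le c_0\,\frac{\|\varepsilon\|}{(n-1)\pi}, \tag{2}
$$

where $c_0=E|N(0,1)|\approx0.798$. The first-stage error $V$, which is responsible for both endogeneity and weak identification, does not appear in the bound. No estimator satisfies such a bound with a smaller constant.

When the sample second moments of the errors converge, $\hat\beta_D$ has the limit distribution of the AA estimator under weak instruments and is equivalent to 2SLS under strong instruments. With heterogeneous linear first stages and heterogeneous Lipschitz outcome functions, its finite-sample mean is exactly a convex combination of marginal effects. We also show that a known instrument distribution, unbounded support and the sign restriction are each necessary, in senses made precise below.

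The rest of this section discusses our assumptions, notation and related work. Section 2 treats a normal instrument. Section 3 allows for heterogeneity and dynamics. Section 4 considers other instrument distributions and multiple instruments, and gives the converse results. Proofs are in the appendix.

### 1.1 Knowledge of the Instrument Distribution

The distribution of the instrument is known when the researcher generates it. Examples include random perturbations of a price, a subsidy or a recommended dose, and exploration noise added to an automated decision rule. In such settings normality is a design choice. Unlike an assumption on the errors, it can be made to hold.

Our assumptions are not weaker than those of AA in every respect. AA condition on the instruments, which may therefore be discrete or of unknown distribution. We require the errors to be independent of the instrument, and each unit's first stage to be linear in it over the whole real line. This excludes binary instruments and binary treatments. Section 4.3 shows that some such restriction is unavoidable when the error distribution is unknown.

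### 1.2 Setting

We observe $Y,X,Z\in\mathbb R^n$, $n\ge2$, satisfying

$$
Y=X\beta+\varepsilon,\qquad X=Z\pi+V,\qquad \beta\in\mathbb R,\quad \pi>0. \tag{3}
$$

Unless stated otherwise, $\varepsilon$ and $V$ are fixed unknown vectors and expectations are taken over $Z$. Random errors that are independent of $Z$ are covered by conditioning on them. They may be dependent across observations, heavy tailed, and arbitrarily correlated with each other. By (2), unbiasedness of $\hat\beta_D$ then holds unconditionally whenever $E\|\varepsilon\|<\infty$, with no condition on $V$.

In Section 2 we take $Z\sim N(0,I_n)$. This covers a model with $T$ observations and a matrix of controls $W$ in which the instrument is $N(W\gamma,\sigma^2I_T)$, with $\sigma$ known and $\gamma$ unknown. To reduce that model to (3), express all variables in an orthonormal basis for the orthogonal complement of the columns of $W$, and divide the instrument by $\sigma$. Then $n=T-\operatorname{rank}(W)$. In practice one computes (1) from variables residualized on $W$, with $s=Z'X/(\sigma\|X\|)$.

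We write $\phi_n$ for the $N(0,I_n)$ density and $M(s)=(1-\Phi(s))/\phi(s)$ for the Mills ratio. The usual estimators are $\hat\beta_{OLS}=X'Y/X'X$ and $\hat\beta_{2SLS}=Z'Y/Z'X$.

### 1.3 Related Literature

The closest work is AA, who build on the estimator of the inverse of a normal mean in Voinov and Nikulin (1993). The functional form of (1) is theirs. Our contribution is the finding that one choice of variance estimate makes it exactly unbiased and minimax without assumptions on the errors.

Bhagwat and Marchand (2025) extend unbiased estimation of an inverse to one-parameter exponential families. The classical corrections of Nagar (1959) and Fuller (1977) remove the leading term in an expansion of the bias. Finite-sample decision theory for IV, from Chamberlain (2007) to Andrews and Mikusheva (2026), has concentrated on normal reduced forms. We know of no earlier IV estimator that is exactly unbiased and exactly minimax with unrestricted errors.

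Treating the errors as fixed and the instrument as random follows Imbens and Rosenbaum (2005), Adão, Kolesár and Morales (2019), Borusyak and Hull (2023), and Aronow, Chang and Lopatto (2024). That literature uses the design for identification, consistency and inference. Brown (1990) gives an earlier example in which averaging over an ancillary design changes what an estimator can achieve.

Our main tool is a finite-dimensional case of the Gaussian change-of-variables formula of Cameron and Martin (1945) and Ramer (1974). The impossibility results in Section 4.3 adapt the domination argument of Hirano and Porter (2015). The existence result there uses the telescoping device of McLeish (2011) and Rhee and Glynn (2015).

## 2 Unbiased Estimation with a Normal Instrument

For reduced-form and first-stage statistics $\xi=(\xi_1,\xi_2)'$ with variance matrix $\Sigma$, the AA estimator is

$$
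\hat\beta_U(\xi,\Sigma)=\frac{\sigma_{12}}{\sigma_2^2}+\frac{M(\xi_2/\sigma_2)}{\sigma_2}\left(\xi_1-\frac{\sigma_{12}}{\sigma_2^2}\xi_2\right).
$$

We evaluate it at

$$
\xi=(Y,X)'Z,\qquad \hat\Sigma=(Y,X)'(Y,X),
$$

which gives (1). The matrix $\hat\Sigma$ is the variance that $\xi$ would have if the instrument had no effect. It differs from the usual estimate in two ways: $Y$ and $X$ are not residualized on $Z$, and the known variance of the instrument replaces its sample variance.

Here $\xi$ is not normal and $\hat\Sigma$ is not its variance, so the argument in AA does not apply. We use instead an exact symmetry of the design.

### 2.1 Unbiased Estimation of the Inverse of the First Stage

Consider shifting the instrument in the direction of the observed regressor. For $a\ge0$ let

$$
L(a)=\frac{\phi_n(Z+aX)}{\phi_n(Z)}=\exp\left(-aZ'X-\tfrac12a^2\|X\|^2\right).
$$

The shifted instrument is $Z+aX=(1+a\pi)Z+aV$. The unknown vector $V$ enters only as a translation, and so disappears when we integrate over $\mathbb R^n$. The sign restriction keeps the dilation factor $1+a\pi$ away from zero.

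**Lemma 2.1.** *Let (3) hold with $Z\sim N(0,I_n)$, and let $\zeta\sim N(0,I_n)$. If $a\ge0$ and $h$ is nonnegative or satisfies $E|h(\zeta)|<\infty$, then*

$$
E\left[h(Z+aX)L(a)\right]=(1+a\pi)^{-n}\,Eh(\zeta). \tag{4}
$$

*In particular, $(n-1)M(s)/\|X\|$ is unbiased for $1/\pi$, for every $V$.*

The second statement follows from the first because $\int_0^\infty L(a)\,da=M(s)/\|X\|$.

### 2.2 Unbiased Estimation of $\beta$

The estimator (1) has the representation

$$
\hat\beta_D=\int_0^\infty Y'(Z+aX)\,L(a)\,da. \tag{5}
$$

Since $X'(Z+aX)L(a)=-dL(a)/da$, replacing $Y$ by $X$ in (5) gives one. Hence

$$
\hat\beta_D-\beta=\int_0^\infty\varepsilon'(Z+aX)\,L(a)\,da. \tag{6}
$$

By (4), each shifted instrument is exactly uncorrelated with $\varepsilon$ once it is weighted by $L(a)$.

**Theorem 2.1.** *Let (3) hold with $Z\sim N(0,I_n)$ and $n\ge2$. For all $\beta\in\mathbb R$, $\pi>0$ and $\varepsilon,V\in\mathbb R^n$,*

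$$
E\hat\beta_D=\beta\qquad\text{and}\qquad E|\hat\beta_D-\beta|\le c_0\frac{\|\varepsilon\|}{(n-1)\pi}.
$$

*The bound holds with equality whenever $\varepsilon'V=0$.*

The same variance estimate gives an exact Anderson–Rubin confidence set to report alongside $\hat\beta_D$. Indeed, for $\varepsilon\ne0$ the statistic $Z'(Y-X\beta)/\|Y-X\beta\|$ is standard normal.

### 2.3 Risk and Moments of the Unbiased Estimator

When $V=0$ the regressor is itself randomly assigned, $\hat\beta_D$ equals OLS, and the bound in Theorem 2.1 is attained. The theorem therefore says that adding any first-stage error, however large and however correlated with $\varepsilon$, cannot raise the mean absolute error above that of OLS in this ideal experiment.

By contrast, 2SLS has infinite mean absolute error whenever $\varepsilon$ and $V$ are both nonzero. Its denominator then has a simple zero along a sphere on which $Z'\varepsilon$ is not identically zero.

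No estimator has smaller worst-case risk than OLS in the ideal experiment. This yields an optimality result that is not confined to unbiased estimators.

**Theorem 2.2.** *Under the conditions of Theorem 2.1, for each $\pi>0$,*

$$
\inf_{\tilde\beta}\ \sup_{\beta,\ \varepsilon\ne0,\ V}\ \frac{\pi\,E|\tilde\beta-\beta|}{\|\varepsilon\|}=\frac{c_0}{n-1}.
$$

*The infimum is over all estimators, including randomized ones and ones that use the value of $\pi$, and it is attained by $\hat\beta_D$. Moreover, for fixed errors, $E|\hat\beta_D|^q<\infty$ for all $1\le q<n$.*

This is a statement about the worst case over all $V$. It does not rule out biased estimators having lower risk when the instrument is weak.

In the model of AA every unbiased estimator has infinite variance. Here the variance given the errors is finite once $n\ge3$. It can nonetheless be very large: by the next theorem and Fatou's lemma, it diverges along weak-instrument sequences.

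### 2.4 Behavior Under Weak and Strong Instruments

We now let $n\to\infty$ with $\beta$ fixed and $\pi=\mu_n/\sqrt n>0$. Write $U=\varepsilon+\beta V$ for the reduced-form error.

**Theorem 2.3.** *Let (3) hold with $Z\sim N(0,I_n)$, and let the errors be fixed, or random and independent of $Z$. Suppose that $(U,V)'(U,V)/n\to_p\Sigma$ for a positive definite $\Sigma$, and that $\sup_nE\|\varepsilon\|^2/n<\infty$. Let $\sigma_\varepsilon^2=\sigma_1^2-2\beta\sigma_{12}+\beta^2\sigma_2^2$.*

*(a) If $\mu_n\to\mu\in(0,\infty)$, then $\hat\beta_D\to_d\hat\beta_U(\xi^*,\Sigma)$, where $\xi^*\sim N((\mu\beta,\mu)',\Sigma)$.*

*(b) If $\mu_n\to\infty$, then $\mu_n(\hat\beta_D-\hat\beta_{2SLS})\to_p0$ and $\mu_n(\hat\beta_D-\beta)\to_dN(0,\sigma_\varepsilon^2)$.*

*In both cases $\mu_n(\hat\beta_D-\beta)$ is uniformly integrable, so its mean absolute value converges to that of its limit.*

Uniform integrability shows that exact unbiasedness is not obtained by placing a non-negligible part of the mean on events of vanishing probability. As a by-product, Theorems 2.1 and 2.3 give the explicit bound $E|\hat\beta_U-\beta|\le c_0\sigma_\varepsilon/\mu$ in the normal model of AA.

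## 3 Unbiased Estimation with Heterogeneity and Dynamics

Lemma 2.1 works because $z\mapsto z+aX(z)$ is a bijection that scales volume by a constant. This property holds well beyond (3).

### 3.1 Heterogeneous Effects and Correlated Instruments

Let $Z\sim N(0,\Omega)$ for a known, possibly singular, matrix $\Omega$. This includes cluster randomization and shift-share instruments with normal shocks. It also includes an instrument residualized on controls as in Section 1.2, after conditioning on its projection onto the controls. Suppose that

$$
X_t=\pi_tZ_t+V_t,\qquad Y_t=g_t(X_t),\qquad t=1,\dots,n, \tag{7}
$$

where the slopes $\pi_t\ge0$, the numbers $V_t$ and the functions $g_t$ are unknown. Define

$$
\hat\beta_{D,\Omega}=\hat\beta_U\big((Y,X)'Z,\ (Y,X)'\Omega(Y,X)\big).
$$

Let $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_n)$, and let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\Omega^{1/2}\Pi\Omega^{1/2}$. Set

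$$
\Lambda=\sum_j\lambda_j=E[Z'X],\qquad r=\frac{\lambda_1}{\Lambda},\qquad \omega_t=\frac{\pi_t\Omega_{tt}}{\Lambda}.
$$

If each $g_t$ is linear with slope $\beta_t$, the usual IV estimand $E[Z'Y]/E[Z'X]$ equals $\sum_t\omega_t\beta_t$.

**Theorem 3.1.** *Let (7) hold with $Z\sim N(0,\Omega)$, all $\pi_t\ge0$, and $\lambda_2>0$.*

*(a) If $g_t(x)=\beta x+\varepsilon_t$, then*

$$
E\hat\beta_{D,\Omega}=\beta\qquad\text{and}\qquad E|\hat\beta_{D,\Omega}-\beta|\le c_0\frac{\sqrt{\varepsilon'\Omega\varepsilon}}{\Lambda-\lambda_1}.
$$

*(b) If each $g_t$ is Lipschitz, then*

$$
E\hat\beta_{D,\Omega}=\sum_tw_t\int g_t'(x)\,d\nu_t(x).
$$

*The $\nu_t$ are absolutely continuous probability measures, and neither they nor the $w_t$ depend on $g_1,\dots,g_n$. The weights satisfy*

$$
\sum_tw_t=1,\qquad \frac{\omega_t}{1+r}\le w_t\le\frac{\omega_t}{1-r}.
$$

Angrist, Graddy and Imbens (2000) show that the probability limit of IV is a positively weighted average of marginal effects. Part (b) gives such an interpretation to an exact finite-sample mean. The weights are close to the usual ones when $r$ is small. For $\Omega=I_n$ we have $r=\max_t\pi_t/\sum_t\pi_t$, which does not depend on the overall strength of the instrument.

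### 3.2 Errors That Respond to Past Instruments

In a time series, current errors typically depend on past values of the instrument through lagged outcomes and regressors. Conditioning on all other shocks, which we take to be independent of $Z$, we write

$$
X_t=\pi_tZ_t+V_t(Z_1,\dots,Z_{t-1}),\qquad Y_t=\beta X_t+\varepsilon_t(Z_1,\dots,Z_{t-1}). \tag{8}
$$

Here $\beta$ is the contemporaneous effect of the regressor.

**Theorem 3.2.** *Let (8) hold with $Z\sim N(0,I_n)$, $n\ge2$, and constants $\pi_t>0$. Suppose that the unknown functions $V_t$ and $\varepsilon_t$ are measurable and bounded in absolute value by polynomials. Then $E\hat\beta_D=\beta$.*

The dynamics may be nonlinear, nonstationary or explosive, and need not be modeled. One may also subtract from $Y_t$ and $X_t$ any polynomially bounded forecasts based on past data, since the result again satisfies (8).

## 4 Unbiased Estimation with Other Instrument Distributions

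### 4.1 Instruments with a Smooth Density

Since $z\phi_n(z)=-\nabla\phi_n(z)$, formula (5) has an analog for an instrument vector with any known density $p$:

$$
\hat\beta_p=-\frac1{p(Z)}\int_0^\infty Y'\nabla p(Z+aX)\,da.
$$

The score of the design plays the role of the instrument, as it does in Stoker (1986). Computing $\hat\beta_p$ requires a one-dimensional integral.

**Theorem 4.1.** *Let (3) hold with $n\ge2$. Suppose that $Z$ has a known, everywhere positive, continuously differentiable density $p$ with $\int(1+\|z\|)\|\nabla p(z)\|\,dz<\infty$. Then $\hat\beta_p$ is almost surely well defined, and for all $\varepsilon$ and $V$,*

$$
E\hat\beta_p=\beta,\qquad E|\hat\beta_p-\beta|\le\frac{E|\varepsilon'\nabla\log p(Z)|}{(n-1)\pi}.
$$

*The conditions hold if the $Z_t$ are i.i.d. with a positive, continuously differentiable density $f$ that has finite variance and finite Fisher information $I_f=\int(f')^2/f$. The bound is then at most $\sqrt{I_f}\,\|\varepsilon\|/((n-1)\pi)$.*

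Examples include logistic instruments, finite normal mixtures, and Student $t$ instruments with more than two degrees of freedom.

### 4.2 Multiple Instruments and Equivalence with 2SLS

Now let $X_t=Z_t'\pi+V_t$ and $Y_t=\beta X_t+\varepsilon_t$, with $Z_t\in\mathbb R^k$ and $k\ge1$. Suppose that the $Z_t$ are i.i.d. with mean zero, known positive definite variance $Q$, and finite fourth moments.

For $n\ge9$, split the sample into blocks $B_1,B_2,B_3$ of sizes $m$, $m$ and $n-2m$, where $m=\lfloor n^{2/3}\rfloor$. Let $\tilde\beta$ be the estimator of Theorem 4.1, computed on $B_1$ using the first instrument. Define

$$
\hat\pi=\frac1mQ^{-1}\sum_{t\in B_2}Z_tX_t,\qquad \hat h=\frac{\hat\pi}{\hat\pi'Q\hat\pi+1/m},
$$

$$
\hat\beta^*=\tilde\beta+\frac{\hat h'}{n-2m}\sum_{t\in B_3}Z_t(Y_t-\tilde\beta X_t).
$$

**Theorem 4.2.** *In this model, suppose that $\pi_1>0$, and that the first instrument is independent of the others and has a known density $f$ as in Theorem 4.1. Then $E\hat\beta^*=\beta$ for all $\varepsilon$ and $V$. If $n\to\infty$ with $\pi$ fixed, and the average of $\varepsilon_t^2+V_t^2$ over each block stays bounded, then $\sqrt n(\hat\beta^*-\hat\beta_{2SLS})\to_p0$, where 2SLS uses all $k$ instruments.*

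The other instruments may be discrete, and their coefficients may have unknown signs. For jointly normal instruments it suffices, after a linear transformation, to know the sign of one linear combination of the coefficients. We make no optimality claim for $\hat\beta^*$ under weak instruments.

### 4.3 Necessity of the Assumptions

We return to (3) with a single instrument. Call an estimator *unbiased for all errors* if it has mean $\beta$ for every $\beta\in\mathbb R$, every $\pi>0$, and every distribution of $(\varepsilon,V)$ that is independent of $Z$ and has finite second moments.

**Theorem 4.3.** *Let $n\ge2$, and let the $Z_t$ be i.i.d. with distribution $F$.*

*(a) If $F$ is known, an estimator that is unbiased for all errors exists if and only if $F$ has unbounded support.*

*(b) If $F=N(0,\sigma^2)$ and $\sigma$ is known only to be one of two distinct positive values, no estimator is unbiased for all errors under both values.*

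*Both impossibility statements continue to hold if the errors are restricted to be i.i.d. normal with unknown variance.*

The impossibility proof in (a) uses only that the first-stage mean is bounded. It therefore also rules out unbiasedness conditional on $Z$. It likewise rules out replacing linearity of the first stage by monotonicity, since a first stage such as $\pi\tanh(Z_t)$ is bounded.

The estimator that proves existence in (a) does not use the sign of $\pi$. It relies on giving very large weight to very rare draws of the instrument, and we do not recommend it. Our last result shows that without the sign restriction such behavior is unavoidable.

**Theorem 4.4.** *Let the $Z_t$ be i.i.d. $N(0,1)$, and let the reduced-form errors $(U_t,V_t)$ be i.i.d. $N(0,I_2)$ and independent of $Z$. No sequence of estimators is both unbiased and uniformly integrable along $\pi=\mu/\sqrt n$ for every $\mu\ne0$ and every $\beta\in\{0,1\}$.*

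By Theorems 2.1 and 2.3, $\hat\beta_D$ has both properties for every $\mu>0$ and every $\beta$.

## 5 Conclusion

In the linear IV model with a normal instrument of known variance and a first stage of known sign, a closed-form estimator is exactly unbiased for arbitrary errors and exactly minimax under normalized absolute error loss. This gives experimenters who can vary an instrument continuously a finite-sample reason to draw it from a normal distribution. We have not determined the exact minimax risk for non-normal designs or for several instruments.

## Appendix A: Proofs

Throughout, $\zeta\sim N(0,I_n)$.

### A.1 Normal Instrument

We begin with an algebraic identity.

**Lemma A.1.** *Let $x,y,z\in\mathbb R^n$ with $x\ne0$. Let $\ell(a)=\phi_n(z+ax)/\phi_n(z)$ and $s=z'x/\|x\|$. Then*

$$
\int_0^\infty\ell(a)\,da=\frac{M(s)}{\|x\|},\qquad\int_0^\infty x'(z+ax)\ell(a)\,da=1,
$$

$$
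\int_0^\infty y'(z+ax)\ell(a)\,da=\hat\beta_U\big((y,x)'z,\ (y,x)'(y,x)\big).
$$

*Proof.* We have $\ell(a)=\phi(s+a\|x\|)/\phi(s)$, which gives the first identity. The second holds because $d\ell/da=-x'(z+ax)\ell(a)$, $\ell(0)=1$ and $\ell(\infty)=0$.

For the third, write $y=bx+e$ with $b=x'y/\|x\|^2$, so that $e'x=0$. Then $y'(z+ax)=b\,x'(z+ax)+e'z$. The integral is therefore $b+M(s)z'(y-bx)/\|x\|$, which is the right-hand side. ∎

Since $X\ne0$ almost surely, this proves (5) and (6).

**Proof of Lemma 2.1.** The density of $Z$ cancels the denominator of $L(a)$, so

$$
E[h(Z+aX)L(a)]=\int h\big((1+a\pi)z+aV\big)\,\phi_n\big((1+a\pi)z+aV\big)\,dz.
$$

Substituting $w=(1+a\pi)z+aV$ gives (4). Take $h=1$. By Lemma A.1 and Tonelli's theorem,

$$
E\,\frac{M(s)}{\|X\|}=\int_0^\infty(1+a\pi)^{-n}\,da=\frac1{(n-1)\pi}.\qquad∎
$$

**Proof of Theorem 2.1.** Let $G(a)=\varepsilon'(Z+aX)L(a)$. Applying (4) with $h(w)=|\varepsilon'w|$ and with $h(w)=\varepsilon'w$ gives

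$$
E|G(a)|=c_0\|\varepsilon\|(1+a\pi)^{-n},\qquad EG(a)=0. \tag{9}
$$

Thus $E\int_0^\infty|G(a)|\,da=c_0\|\varepsilon\|/((n-1)\pi)<\infty$. By (6) this proves the bound, and Fubini's theorem gives $E(\hat\beta_D-\beta)=0$.

If $\varepsilon'V=0$, then $G(a)=(1+a\pi)\,\varepsilon'Z\,L(a)$ has the same sign for all $a$. Hence $|\int G|=\int|G|$, and the bound is an equality. ∎

**Proof of Theorem 2.2.** Theorem 2.1 shows that $\hat\beta_D$ has worst-case normalized risk $c_0/(n-1)$. Let $\tilde\beta$ be any estimator with worst-case normalized risk $R<\infty$.

Set $V=0$, and draw $\varepsilon\sim N(0,I_n)$ and $\beta\sim N(0,\kappa^2)$ independently of each other and of $Z$. The average absolute error of $\tilde\beta$ is at most $R\,E\|\zeta\|/\pi$.

The data satisfy $X=\pi Z$ and $Y=\beta\pi Z+\varepsilon$. The posterior of $\beta$ is therefore normal with variance $(\kappa^{-2}+\pi^2\|Z\|^2)^{-1}$. Every action has posterior expected absolute error at least $c_0$ times the posterior standard deviation, so

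$$
\frac{R\,E\|\zeta\|}{\pi}\ge c_0\,E\left(\kappa^{-2}+\pi^2\|\zeta\|^2\right)^{-1/2}.
$$

Letting $\kappa\to\infty$ gives $R\ge c_0E\|\zeta\|^{-1}/E\|\zeta\|$. Finally,

$$
E\|\zeta\|=\frac{\sqrt2\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)},\qquad E\|\zeta\|^{-1}=\frac{\Gamma(\frac{n-1}2)}{\sqrt2\,\Gamma(\frac n2)},
$$

so $R\ge c_0/(n-1)$.

For the moments, $Z=(X-V)/\pi$ implies

$$
s=\frac{\|X\|-V'X/\|X\|}{\pi}\ge-\frac{\|V\|}{\pi}.
$$

The function $M$ is decreasing, and $Y-X\hat\beta_{OLS}$ is the projection of $\varepsilon$ orthogonal to $X$. Hence

$$
|\hat\beta_D-\beta|\le\frac{\|\varepsilon\|}{\|X\|}\Big(1+M(-\|V\|/\pi)\,\|Z\|\Big).
$$

Since $X\sim N(V,\pi^2I_n)$ and $\|x\|^{-q}$ is locally integrable for $q<n$, the right-hand side has a finite $q$th moment. ∎

**Proof of Theorem 2.3.** Given the errors, $(U,V)'Z/\sqrt n$ is normal with mean zero and variance $(U,V)'(U,V)/n$. It therefore converges in distribution to $N(0,\Sigma)$. Also, $\|\varepsilon\|/\sqrt n$ converges in probability to $\sigma_\varepsilon$ and is bounded in $L^2$, so $E\|\varepsilon\|/\sqrt n\to\sigma_\varepsilon$.

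*(a)* Since $\|Z\|^2/n\to_p1$, we have $\xi/\sqrt n\to_d\xi^*$ and $\hat\Sigma/n\to_p\Sigma$. Moreover $\hat\beta_D=\hat\beta_U(\xi/\sqrt n,\hat\Sigma/n)$. The continuous mapping theorem gives the limit.

For uniform integrability, choose $K$ so that the event $\mathcal A_n=\{\|\varepsilon\|^2+\|V\|^2\le Kn\}$ has probability tending to one. Fix $b>0$ and let

$$
H_n=1_{\mathcal A_n}\int_0^{b/\sqrt n}G(a)\,da.
$$

Because $Z'X\ge Z'V$, we have $L(a)\le\exp(a|Z'V|)$. Hence

$$
|H_n|\le1_{\mathcal A_n}\,b\left\{\Big(1+\frac{b\mu_n}n\Big)\frac{|\varepsilon'Z|}{\sqrt n}+bK\right\}\exp\Big(\frac{b|Z'V|}{\sqrt n}\Big).
$$

On $\mathcal A_n$, both $\varepsilon'Z/\sqrt n$ and $V'Z/\sqrt n$ are conditionally normal with mean zero and variance at most $K$. Thus $H_n$ is bounded in $L^2$. Applying (9) conditionally on the errors,

$$
E|\hat\beta_D-\beta-H_n|\le\frac{c_0}{(n-1)\pi}\left\{E\big[\|\varepsilon\|1_{\mathcal A_n^c}\big]+E\|\varepsilon\|\Big(1+\frac{b\mu_n}n\Big)^{1-n}\right\}\longrightarrow\frac{c_0\sigma_\varepsilon}{\mu}e^{-b\mu}.
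$$

The first term vanishes in the limit by the Cauchy–Schwarz inequality. Since $b$ is arbitrary, $\hat\beta_D-\beta$ is uniformly integrable.

*(b)* We have

$$
Z'X=\sqrt n\,\mu_n(1+o_p(1)),\qquad\|X\|=O_p(\mu_n+\sqrt n),\qquad X'\varepsilon=O_p(\mu_n+n).
$$

Hence $s\to_p\infty$ and $\mu_n(\hat\beta_{2SLS}-\beta)\to_dN(0,\sigma_\varepsilon^2)$. For $s>0$,

$$
0\le1-sM(s)=\int_0^\infty ae^{-as-a^2/2}\,da\le s^{-2}.
$$

By (1), $\hat\beta_D-\hat\beta_{2SLS}=(1-sM(s))(\hat\beta_{OLS}-\hat\beta_{2SLS})$. So, with probability tending to one,

$$
\mu_n|\hat\beta_D-\hat\beta_{2SLS}|\le\frac{\mu_n|X'\varepsilon|}{(Z'X)^2}+\frac{\mu_n|\hat\beta_{2SLS}-\beta|}{s^2}=o_p(1).
$$

By Theorem 2.1, $\limsup_n\mu_nE|\hat\beta_D-\beta|\le c_0\sigma_\varepsilon$, which is the mean absolute value of the limit. By Fatou's lemma the first absolute moments converge. Together with convergence in distribution, this implies uniform integrability. ∎

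### A.2 Heterogeneity and Dynamics

**Proof of Theorem 3.1.** Let $S=\Omega^{1/2}$ and $A=S\Pi S$, and write $Z=S\eta$ with $\eta\sim N(0,I_n)$. Then $SX=A\eta+SV$, which is nonzero almost surely. Lemma A.1 with $(x,y,z)=(SX,SY,\eta)$ gives

$$
\hat\beta_{D,\Omega}=\int_0^\infty Y'S(\eta+aSX)\frac{\phi_n(\eta+aSX)}{\phi_n(\eta)}\,da, \tag{10}
$$

and the same integral with $X$ in place of $Y$ equals one.

The map $\eta\mapsto\eta+aSX=(I+aA)\eta+aSV$ is an affine bijection with Jacobian $J(a)=\prod_j(1+a\lambda_j)$. By concavity, $\log(1+a\lambda_j)\ge(\lambda_j/\lambda_1)\log(1+a\lambda_1)$. Therefore

$$
(1+a\lambda_1)^{\Lambda/\lambda_1}\le J(a)\le e^{a\Lambda},\qquad\int_0^\infty\frac{da}{J(a)}\le\frac1{\Lambda-\lambda_1}<\infty. \tag{11}
$$

*(a)* The error $\hat\beta_{D,\Omega}-\beta$ is given by (10) with $\varepsilon$ in place of $Y$. After the change of variables, its integrand has mean zero and mean absolute value $c_0\|S\varepsilon\|/J(a)$. Fubini's theorem and (11) give the result.

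*(b)* The same change of variables shows that the integrand in (10) has mean

$$
\frac1{J(a)}\sum_tE\left[g_t(X_t^a)(S\zeta)_t\right],\qquad X^a=\Pi S(I+aA)^{-1}(\zeta-aSV)+V.
$$

The matrix $\Pi S$ vanishes on the kernel of $A$, and $a(I+aA)^{-1}$ is bounded on the range of $A$ uniformly in $a$. Hence $\|X^a\|\le C(1+\|\zeta\|)$ for a constant $C$ free of $a$. As the $g_t$ are Lipschitz, the integrand in (10) has mean absolute value at most a constant times $1/J(a)$. Fubini's theorem therefore applies.

The variables $X_t^a$ and $(S\zeta)_t$ are jointly normal with covariance

$$
\kappa_t(a)=\pi_t\left[S(I+aA)^{-1}S\right]_{tt}\in\left[\frac{\pi_t\Omega_{tt}}{1+a\lambda_1},\ \pi_t\Omega_{tt}\right].
$$

If $\omega_t=0$, then $X_t^a$ is constant and the $t$th term vanishes. Otherwise $X_t^a$ is nondegenerate, and Gaussian integration by parts (Stein 1981) gives

$$
E[g_t(X_t^a)(S\zeta)_t]=\kappa_t(a)\,Eg_t'(X_t^a).
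$$

Set $w_t=\int_0^\infty\kappa_t(a)J(a)^{-1}da$. For $w_t>0$, let $\nu_t$ be the mixture of the laws of $X_t^a$ with mixing density $\kappa_t(a)/(w_tJ(a))$. For $w_t=0$ the choice of $\nu_t$ is irrelevant. This gives the representation.

Since $\sum_t\kappa_t(a)=\operatorname{tr}\{A(I+aA)^{-1}\}=J'(a)/J(a)$, we have $\sum_tw_t=\int_0^\infty J'/J^2=1$. By (11), $w_t\le\pi_t\Omega_{tt}/(\Lambda-\lambda_1)=\omega_t/(1-r)$. By (11) and Jensen's inequality,

$$
w_t\ge\omega_t\int_0^\infty\frac{e^{-u}}{1+ru}\,du\ge\frac{\omega_t}{1+r}.\qquad∎
$$

**Proof of Theorem 3.2.** Since $X_1\ne0$ almost surely, (6) holds. For $a\ge0$ the map $z\mapsto w=z+aX(z)$ is a bijection. Its inverse $z^a(w)$ is given recursively by

$$
z_t^a=\frac{w_t-aV_t(z_1^a,\dots,z_{t-1}^a)}{1+a\pi_t}.
$$

Thus $z_t^a$ depends only on $w_1,\dots,w_t$, and $|z_t^a|\le|w_t|+|V_t(z_1^a,\dots,z_{t-1}^a)|/\pi_t$. By induction, $\|z^a(w)\|$ is bounded by a polynomial in $\|w\|$ that does not depend on $a$.

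Substitute $w_n$ for $z_n$, then $w_{n-1}$ for $z_{n-1}$, and so on, using Fubini's theorem between steps. Each substitution is affine in the variable concerned. With $J(a)=\prod_t(1+a\pi_t)$, we find that the integrand $G(a)$ of (6) satisfies $E|G(a)|\le C/J(a)$ for a constant $C$, and that

$$
EG(a)=\frac1{J(a)}\sum_tE\left[\varepsilon_t\big(z_1^a(\zeta),\dots,z_{t-1}^a(\zeta)\big)\,\zeta_t\right].
$$

Each term is zero, because $\zeta_t$ is independent of $\zeta_1,\dots,\zeta_{t-1}$. Since $n\ge2$, $1/J$ is integrable, and Fubini's theorem completes the proof. ∎

### A.3 Other Instrument Distributions

**Proof of Theorem 4.1.** Let $w=(1+a\pi)z+aV$, and note that $\pi z+V=(\pi w+V)/(1+a\pi)$. Since $p>0$ everywhere, for any nonnegative measurable $H$,

$$
E\,\frac{H(Z+aX,\ X)}{p(Z)}=(1+a\pi)^{-n}\int H\Big(w,\frac{\pi w+V}{1+a\pi}\Big)\,dw. \tag{12}
$$

Apply (12) with $H(w,x)$ equal to $p(w)$, $|x'\nabla p(w)|$ and $|\varepsilon'\nabla p(w)|$, and integrate over $a$. All three results are finite. Hence $\hat\beta_p$ is almost surely well defined.

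It also follows that, almost surely, $a\mapsto p(Z+aX)$ and its derivative are both integrable. This function therefore tends to zero, and $-\int_0^\infty X'\nabla p(Z+aX)\,da=p(Z)$. Consequently

$$
\hat\beta_p-\beta=-\frac1{p(Z)}\int_0^\infty\varepsilon'\nabla p(Z+aX)\,da.
$$

The bound now follows from (12). Since $p$ and $\nabla p$ are integrable, $\int\nabla p(w)\,dw=0$. Applying (12) to the positive and negative parts of $\varepsilon'\nabla p$ gives $E\hat\beta_p=\beta$.

In the i.i.d. case the coordinates of $\nabla\log p(Z)$ are independent, with mean zero and variance $I_f$. The integrability condition and the final bound both follow from the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.2.** Condition on instruments $2,\dots,k$ in $B_1$ and absorb their contribution into $V$. Theorem 4.1 then gives $E\tilde\beta=\beta$ and

$$
E|\tilde\beta-\beta|\le\frac{\sqrt{I_f}\,\big(\sum_{t\in B_1}\varepsilon_t^2\big)^{1/2}}{(m-1)\pi_1}.
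$$

Let $D$ and $N$ be the averages of $Z_tX_t$ and $Z_t\varepsilon_t$ over $B_3$. Then

$$
\hat\beta^*-\beta=(\tilde\beta-\beta)(1-\hat h'D)+\hat h'N.
$$

The quantities $\tilde\beta$, $\hat h$ and $(D,N)$ are independent. Also $\hat h$ is bounded for each $n$, $D$ is integrable, and $EN=0$. Both terms therefore have mean zero.

For the second claim, let $h=\pi/(\pi'Q\pi)$. The bound above and Chebyshev's inequality give

$$
\tilde\beta-\beta=O_p(m^{-1/2}),\qquad\hat h-h=O_p(m^{-1/2}),\qquad D-Q\pi=O_p(n^{-1/2}).
$$

Since $h'Q\pi=1$, the first term is $O_p(1/m)=o_p(n^{-1/2})$. Since $\sum_{t\in B_1\cup B_2}Z_t\varepsilon_t=O_p(\sqrt m)$ and $m/n\to0$,

$$
\sqrt n(\hat\beta^*-\beta)=\frac{h'}{\sqrt n}\sum_{t=1}^nZ_t\varepsilon_t+o_p(1).
$$

The same expansion holds for 2SLS, because $Z'Z/n\to_pQ$, $Z'X/n\to_pQ\pi$ and $Z'\varepsilon=O_p(\sqrt n)$. ∎

**Proof of Theorem 4.3.** *Existence in (a).* Suppose that $F$ has unbounded support. For $j\ge1$ and $t=1,2$, let

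$$
h_j(z)=\frac{1\{|z|\ge2^j\}}{P(|Z_1|\ge2^j)},\qquad b_t=\frac{Y_t}{X_t}1\{|X_t|\ge1\}.
$$

Define

$$
\tilde\beta=h_1(Z_1)b_1+\sum_{j\ge1}h_j(Z_2)\{h_j(Z_1)-h_{j+1}(Z_1)\}(b_2-b_1).
$$

For any realization of the data, only finitely many terms are nonzero.

Fix the errors and any $\pi\ne0$. We always have $|b_t-\beta|\le|\beta|+|\varepsilon_t|$. If $|Z_t|\ge2^j$ and $2^j|\pi|\ge2(1+|V_t|)$, then $|X_t|\ge2^{j-1}|\pi|\ge1$, so $|b_t-\beta|\le|\varepsilon_t|/(2^{j-1}|\pi|)$. Combining these bounds, for every $j$,

$$
d_{tj}:=E\big[h_j(Z_t)|b_t-\beta|\big]\le\frac{(|\beta|+|\varepsilon_t|)(1+|V_t|)}{2^{j-1}|\pi|}.
$$

Let $m_j=E[h_j(Z_1)b_1]$, so that $m_j\to\beta$. The $j$th summand has mean $m_{j+1}-m_j$ and mean absolute value at most $2d_{2j}+d_{1j}+d_{1,j+1}$. The series therefore converges in $L^1$, and $E\tilde\beta=\lim_jm_j=\beta$. These bounds are integrable over errors with finite second moments, so the conclusion also holds unconditionally.

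*Impossibility in (a).* Take $(U_t,V_t)$ i.i.d. $N(0,\tau^2I_2)$ and $\varepsilon=U-\beta V$. Let $q_{\pi,\beta,\tau}$ be the density of $(Y,X)$ given $Z$. If $F$ has bounded support, the conditional means $(\pi\beta Z,\pi Z)$ lie in a bounded set for $\pi\in[0,1]$ and $\beta\in\{0,1\}$. Hence there is a constant $C$ with $q_{\pi,\beta,1}\le Cq_{1,0,2}$ for all these values.

An unbiased estimator $\tilde\beta$ is integrable under $q_{1,0,2}$. Let $\pi\downarrow0$ with $\tau=1$. Dominated convergence gives $\beta=E_0\tilde\beta$, where $E_0$ refers to the distribution at $\pi=0$. That distribution does not depend on $\beta$, so taking $\beta=0$ and $\beta=1$ gives a contradiction.

*(b)* Call the two values $\underline\sigma<\bar\sigma$, and use the same errors. The vectors $(Z_t,X_t,Y_t)$ are i.i.d. centered normal. Under $\sigma=\underline\sigma$ and $\tau=1$, their variance tends to $\Gamma_0=\operatorname{diag}(\underline\sigma^2,1,1)$ as $\pi\downarrow0$. Under $\sigma=\bar\sigma$, $\pi=1$ and $\beta=0$, their variance is

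$$
\Gamma_1=\begin{pmatrix}\bar\sigma^2&\bar\sigma^2&0\\\bar\sigma^2&\bar\sigma^2+\tau^2&0\\0&0&\tau^2\end{pmatrix}.
$$

For large $\tau$, $\Gamma_1-\Gamma_0$ is positive definite. So for small $\pi$ and $\beta\in\{0,1\}$, the joint densities under $\sigma=\underline\sigma$ and $\tau=1$ are bounded by a constant times the joint density under $\Gamma_1$. Dominated convergence gives the same contradiction. ∎

**Proof of Theorem 4.4.** Suppose that $\tilde\beta_n$ is such a sequence. Let $R_n=\|Z\|^2/n$ and $S_{n,\beta}=Z'(X+\beta Y)/\sqrt n$. The likelihood ratio of $(\mu/\sqrt n,\beta)$ relative to $\pi=0$ is

$$
\mathcal L_n(\mu,\beta)=\exp\left\{\mu S_{n,\beta}-\tfrac12\mu^2(1+\beta^2)R_n\right\}.
$$

On the event $R_n\le2$, for complex $\mu$ with $|\mu|\le1$ and for $\beta\in\{0,1\}$,

$$
|\mathcal L_n(\mu,\beta)|\le e^{|S_{n,\beta}|+2}\le e^4\{\mathcal L_n(1,\beta)+\mathcal L_n(-1,\beta)\}.
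$$

Define $m_n(\mu,\beta)=E_0[\tilde\beta_n1\{R_n\le2\}\mathcal L_n(\mu,\beta)]$. By uniform integrability at $\mu=1$ and $\mu=-1$, these functions of $\mu$ are holomorphic on the unit disc and bounded by a constant $C$ free of $n$. The Schwarz lemma gives

$$
|m_n(\mu,\beta)-m_n(0,\beta)|\le2C|\mu|.
$$

For real $\mu\in(0,1)$, unbiasedness, uniform integrability and $P(R_n>2)\to0$ imply that $m_n(\mu,\beta)\to\beta$. Letting $n\to\infty$ and then $\mu\downarrow0$ shows that $m_n(0,\beta)\to\beta$ for both $\beta=0$ and $\beta=1$. But $m_n(0,\beta)$ does not depend on $\beta$, a contradiction. ∎
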